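\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\sm}{\setminus}
\allowdisplaybreaks

\begin{document}

\title{The Buffer Cost of Coded Distributed Computing over a Star Network with Sequential Uploads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded MapReduce over a star network, the optimal upload $L^*$ and the optimal download $D^*$ can be attained together, because the access point combines signals from different nodes. We ask how much it must remember in order to do so. We consider $K$ nodes with integer storage load $r<K$ that upload in turn, once each and without feedback. To attain both optima, a buffer of about $D^*/r$ is necessary, and chain coding attains the exact minimum. If the upload may reach $2D^*$, the minimum buffer for download $D^*$ is given exactly by a closest-pair problem on the unit interval; as $K\to\infty$, it lies between $D^*/(r(r+2))$ and $D^*/r^2$. For download $D^*$ and upload $(1+\varepsilon)D^*$, with $\varepsilon\in(0,1]$ fixed and $r\ge j=\lceil1/\varepsilon\rceil$, the minimum buffer is $\Theta(D^*(r^{-1-1/j}+1/K))$. The converses for these results cover all file placements and all zero-error codes, linear or not.
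\end{abstract}

\section{Introduction}

Many large computations follow the MapReduce model \cite{MapReduce}. Nodes map their files to \emph{intermediate values} (IVs), shuffle the IVs, and reduce them to outputs. Li \emph{et al.} \cite{Li2018} showed that storing every file at $r$ nodes allows coding to shrink the shuffle by a factor $r$. Ezzeldin \emph{et al.} \cite{Ezzeldin} and Yan \emph{et al.} \cite{YYW} refined this tradeoff by also counting the IVs that are computed.

Wireless nodes usually communicate through an \emph{access point} (AP). For such a star network with $K$ nodes and integer storage load $r$, the optimal upload and download are \cite{Li2017,YTTH}
\begin{equation}\label{eq:opt}
L^*=\frac1r\Big(1-\frac rK\Big),\qquad D^*=\frac1{r+1}\Big(1-\frac rK\Big).
\end{equation}
Yan, Tang, Tao and Huang \cite{YTTH} determined the whole storage--computation--upload--download region and found that upload and download never conflict. Their AP uses \emph{chain coding}: within each group of $r+1$ nodes, it XORs consecutive uplink signals. They observe that this needs only one buffered signal for the group, fewer than the random linear coding of \cite{Li2017}.

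There are, however, $\binom K{r+1}$ groups. If each node uploads in a single time slot, almost all of their chains are unfinished halfway through the shuffle when $r$ is large. The buffer then grows in proportion to the data. Is this much memory necessary, and do upload and download remain compatible when there is less?

\emph{We answer these questions for nodes that upload once each, in turn and without feedback.} Chain coding has exactly the smallest buffer among all schemes attaining $(L^*,D^*)$, so with any smaller buffer one of the two optima must be given up. If the download is given up, we find the exact download--buffer tradeoff under the standard file placement. If the upload is given up, we find the exact minimum buffer, which for many nodes is about $r$ times smaller than that of chain coding. An upload of $2D^*$ suffices for this. For uploads $(1+\varepsilon)D^*$ with fixed $\varepsilon$, we determine the buffer up to constant factors. Its exponent in $r$ is a staircase, with steps at $L/D^*=2,\frac32,\frac43,\ldots$ The main tool is a structural property of every optimal downlink signal (Lemma~\ref{lem:rigid}).

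Finite memory at coding nodes has been studied for packet streams and multicast \cite{Lun,HM}, where all receivers want the same data. For coded shuffling, we know of no earlier lower bound on the AP's buffer and no earlier improvement on chain coding. Our scheme interpolates between the uplink code of \cite{Li2018} and the device of Porter and Wootters \cite{PW} that replaces one centralized transmission by two decentralized ones. Serving a multicast group through only some of its members also appears in device-to-device caching \cite{TS}.

\emph{Paper Organization:} The model is in Section~\ref{sec:model} and the theorems are in Section~\ref{sec:main}. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the upper and lower bounds, and Section~\ref{sec:concl} concludes. The Appendix contains two estimates on random subsets.

\emph{Notations:} We write $[n]=\{1,\ldots,n\}$, $[m:n]=\{m,\ldots,n\}$ and $A\sm k=A\sm\{k\}$. For variables indexed by nodes, $X_P=(X_k)_{k\in P}$. We set $\binom ab=0$ if $a<b$, and $x^+=\max\{x,0\}$. Bitwise XOR is $\oplus$.

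\section{System Model}\label{sec:model}

We use the model of \cite{YTTH}, with a schedule added to the shuffle. There are $K$ nodes and $N$ files $w_1,\ldots,w_N$. Node $k$ needs the IVs $v_{k,1},\ldots,v_{k,N}\in\mathbb F_2^V$, where $v_{k,n}$ is computed from $w_n$. The AP stores no files.

1) \textbf{Map Phase:} Node $k$ stores a subset of the files and computes any set $C_k$ of IVs of those files.

2) \textbf{Shuffle Phase:} There are $K$ turns. In turn $k$, node $k$ uploads $X_k=\varphi_k(C_k)$. The AP, whose buffer holds $M_{k-1}$, computes
\[
(Y_k,M_k)=\chi_k(X_k,M_{k-1}),
\]
broadcasts $Y_k$, and retains only $M_k$. The states $M_0$ and $M_K$ are empty. All signals are bit strings of fixed, possibly zero, lengths, and the maps $\varphi_k,\chi_k$ are arbitrary. Put $X=X_{[K]}$ and $Y=Y_{[K]}$. We call the instant after turn $t\in[K-1]$ \emph{cut} $t$.

3) \textbf{Reduce Phase:} Node $k$ recovers $v_{k,1},\ldots,v_{k,N}$ from $(Y,C_k)$. Recovery must be correct for all values of the IVs.

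\begin{definition}[Loads]
The \emph{storage load} is the total number of stored files divided by $N$. The \emph{upload}, \emph{download} and \emph{buffer} are, respectively, the length of $X$, the length of $Y$, and the largest length of any $M_t$, each divided by $NKV$.
\end{definition}

\begin{definition}[Minimum Buffer]
Fix an integer $r\in[K-1]$. A triple $(L,D,B)$ is \emph{achievable} if, along some sequence of schemes, the storage load, upload, download and buffer have upper limits at most $r,L,D,B$. Let $B^*(L,D)$ be the infimum of such $B$.
\end{definition}

A \emph{group} is an $(r+1)$-subset of $[K]$. Let $\Omega$ be the set of groups, and let
\[
Q=\binom K{r+1},\qquad \delta=\frac{D^*}{Q}=\frac1{K\binom Kr}.
\]
In the \emph{standard placement}, each $r$-subset of nodes exclusively stores $N/\binom Kr$ files. A \emph{block} is an interval of nodes. A partition of $[K]$ into $m$ blocks is \emph{balanced} if the block sizes differ by at most one. For such a partition, the fraction of groups lying inside a single block is
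\[
\pi_m=\frac1Q\sum_{\text{blocks }P}\binom{|P|}{r+1}.
\]

\begin{remark}[Scope of the Model]
The single turn per node is essential. If nodes could alternate arbitrarily often, the AP could finish one chain at a time, bit by bit, and its normalized buffer would vanish. The computation load needs no separate treatment: our converses allow any value, and our schemes have the value $r(1-\frac{r-1}K)$ of the Pareto-optimal scheme in \cite{YTTH}.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{A Toy Example}

Let $K=4$ and $r=2$, so that $(L^*,D^*)=(\frac14,\frac16)$. Under the standard placement, each member of a group wants one packet of size $\delta=\frac1{24}$ that the other two members know. Chain coding holds half a packet for each unfinished group. All four groups are unfinished at cut $2$, so its buffer is $2\delta=\frac1{12}$.

Alternatively, two members $a<b$ can serve the whole group. Node $a$ uploads the XOR of the two packets it knows. Node $b$ uploads the packet wanted by $a$, and the AP broadcasts the XOR of all three packets. This occupies a whole packet of buffer, but only between turns $a$ and $b$.

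Use the pair $\{1,2\}$ for the group $\{1,2,4\}$ and for one third of the bits of $\{1,2,3\}$. Use $\{3,4\}$ for $\{1,3,4\}$ and for one third of $\{2,3,4\}$. Use $\{2,3\}$ for the rest. Every cut carries $\frac43\delta$, which gives $(L,D,B)=(\frac13,\frac16,\frac1{18})$.

By the theorems below, no smaller buffer supports download $\frac16$. The same buffer also supports $(L,D)=(\frac14,\frac7{36})$, but it does not support $(\frac14,\frac16)$.

\subsection{Minimum Buffer and Optimal Tradeoffs}

\begin{theorem}[Optimal Upload]\label{th:up}
(a) Chain coding is buffer-optimal at $(L^*,D^*)$, and
\[
B^*(L^*,D^*)=(1-\pi_2)\frac{D^*}{r}.
\]
(b) Under the standard placement, the smallest download achievable with upload $L^*$ and buffer $B\ge0$ is
\begin{equation}\label{eq:DB}
\max_{m\in[K]}\Big\{L^*-(m-1)B-\pi_m\frac{D^*}{r}\Big\}.
\end{equation}
\end{theorem}

Since $\pi_2\le2^{-r}$ and $L^*-D^*=D^*/r$, the AP in part (a) must hold nearly one bit for every downlink bit that it saves. A larger upload allows the same memory to be reused.

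\begin{theorem}[Optimal Download]\label{th:down}
For every $L\ge2D^*$,
\begin{equation}\label{eq:pair}
B^*(L,D^*)=D^*\,b_{K,r},\qquad
b_{K,r}\triangleq\max_{0\le x_1\le\cdots\le x_K\le1}\ \frac1Q\sum_{S\in\Omega}\ \min_{\substack{k,l\in S\\k\ne l}}|x_k-x_l|.
\end{equation}
For each fixed $r$,
\begin{equation}\label{eq:lim}
\frac1{r(r+2)}\le\liminf_{K\to\infty}b_{K,r}\le\limsup_{K\to\infty}b_{K,r}\le\frac1{r^2}.
\end{equation}
\end{theorem}

\begin{theorem}[Upload--Buffer Tradeoff]\label{th:stair}
Fix $\varepsilon\in(0,1]$ and let $j=\lceil1/\varepsilon\rceil$. For all $K>r\ge j$,
\[
B^*\big((1+\varepsilon)D^*,D^*\big)=\Theta\Big(D^*\Big(\frac1{r^{1+1/j}}+\frac1K\Big)\Big),
\]
with constants depending only on $\varepsilon$.
\end{theorem}

The condition $r\ge j$ just says that the upload is at least $L^*$. For fixed $j$, $L=(1+1/j)D^*$ and $K\ge r^2$, the theorem reads $B^*=\Theta(D^*r^{-L/D^*})$.

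The last theorem shows that the order $r^{-2}$ is not caused by insisting on an exactly optimal download. It is needed for any fixed fraction of the gain from coding at the AP.

\begin{theorem}[Partial Coding Gain]\label{th:robust}
Fix $\theta\in(0,1]$. For all $K>r\ge1$ and $L\ge2D^*$,
\[
B^*\big(L,\;L^*-\theta(L^*-D^*)\big)=\Theta\Big(D^*\Big(\frac1{r^2}+\frac1K\Big)\Big),
\]
with constants depending only on $\theta$.
\end{theorem}

\begin{remark}[Relation to \cite{YTTH}]
The compatibility of upload and download found in \cite{YTTH} holds here exactly when $B\ge(1-\pi_2)D^*/r$. Only Theorem~\ref{th:up}(b) prescribes the placement; all other statements optimize over it.
\end{remark}

\section{Achievability}\label{sec:ach}

\subsection{Chain Coding on a Subset of a Group}

Use the standard placement. For $k\in S\in\Omega$, the \emph{packet} $v_{S,k}$ consists of the IVs $v_{k,n}$ of the files stored exactly at $S\sm k$. It has normalized size $\delta$. Every node of $S\sm k$ computes it, and every node also computes its own IVs from its stored files.

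Fix a group $S$ and a subset $J=\{k_0<\cdots<k_j\}\subseteq S$ with $j\ge1$. For $k\in J$, split $v_{S,k}$ into $j$ equal parts $v_{S,k}^l$, indexed by $l\in J\sm k$. Split
\[
z=\bigoplus_{k\in S\sm J}v_{S,k}
\]
into $j$ equal parts $z_1,\ldots,z_j$. Every node of $J$ knows $z$.

\emph{Shuffle Phase:} For $0\le i\le j$, node $k_i$ uploads
\[
U_i=\bigoplus_{k\in J\sm k_i}v_{S,k}^{k_i}\ \oplus\ \bigoplus_{h=1}^{i}z_h .
\]
For $1\le i\le j$, the AP keeps $U_{i-1}$ until turn $k_i$ and then broadcasts $U_{i-1}\oplus U_i$.

\emph{Reduce Phase:} A node $k\in J$ knows one $U_i$ and therefore recovers them all. Each of the other $j$ signals contains exactly one term unknown to it, and these terms are the $j$ parts of $v_{S,k}$. A node $k\in S\sm J$ knows all packets $v_{S,l}$ with $l\in J$. It obtains $z_i$ from $U_{i-1}\oplus U_i$, hence $z$, and hence $v_{S,k}$.

The costs for the group are
\begin{equation}\label{eq:cost}
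\text{upload }\Big(1+\frac1j\Big)\delta,\qquad\text{download }\delta,\qquad\text{buffer }\frac\delta j\text{ at the cuts }k_0\le t<k_j.
\end{equation}
The case $J=S$ is the scheme of \cite{YTTH}. With $J=S$ the AP may also \emph{forward} every $U_i$, at upload and download $(1+1/r)\delta$ and with no buffer. By splitting packets, each group can use any convex combination of these modes.

The AP can work bit by bit, treating in each turn first the chains that end, then those that continue, and then those that start. It thus needs only $O(1)$ further data bits within a turn.

\subsection{Performance Analysis}

\emph{1) Theorem~\ref{th:up}:} If all groups use chain coding with $J=S$, cut $t$ carries $\frac\delta r\big(Q-\binom t{r+1}-\binom{K-t}{r+1}\big)$. By convexity this is largest at $t=\lfloor K/2\rfloor$, which gives (a).

For (b), chain-code a fraction $ry_S/\delta$ of group $S$ and forward the rest. The upload is $L^*$ and the download is $L^*-\sum_Sy_S$. The constraints are $0\le y_S\le\delta/r$ and $\sum_{S:\min S\le t<\max S}y_S\le B$ for every $t$. By linear programming duality, the maximum of $\sum_Sy_S$ is
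\[
\min_{\lambda,\mu\ge0}\Big\{B\sum_t\lambda_t+\frac\delta r\sum_S\mu_S\ :\ \mu_S+\sum_{t=\min S}^{\max S-1}\lambda_t\ge1\ \text{ for all }S\Big\}.
\]
An interval matrix with an identity matrix appended is totally unimodular \cite{Schrijver}, so there is a $0/1$ optimum. Its cuts with $\lambda_t=1$ divide $[K]$ into some number $m$ of blocks, and $\mu_S=1$ exactly for the groups inside a block. A balanced partition minimizes the number of these groups. This gives \eqref{eq:DB}.

\emph{2) Theorem~\ref{th:down}:} Let every group use a mixture of pairs $J$. The upload is $2D^*$ and the download is $D^*$. The buffer is the maximum, over probability vectors $(\lambda_t)$, of the $\lambda$-average of the loads at the cuts. By the minimax theorem, the best mixture has buffer
\[
\max_\lambda\ \delta\sum_{S\in\Omega}\ \min_{k,l\in S,\;k<l}\ \sum_{t=k}^{l-1}\lambda_t .
\]
Putting $x_k=\sum_{t<k}\lambda_t$ shows that this is at most $D^*b_{K,r}$. The estimate \eqref{eq:lim} is proved in the Appendix.

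\emph{3) Theorems~\ref{th:stair} and~\ref{th:robust}:} Arrange the nodes on a cycle, whose edges are the $K-1$ cuts and the edge $(K,1)$. For each group $S$, choose a shortest arc through $j+1$ cyclically consecutive members, breaking ties uniformly. Let $\sigma(S)$ be its number of edges. If the arc avoids $(K,1)$, let $J$ consist of these members. Otherwise take any $J\subseteq S$ of size $j+1$.

For uniform $S$, rotation invariance shows that each edge lies in the chosen arc with probability $\E\sigma/K$. The group uses cut $t$ only if its arc contains $t$ or $(K,1)$. By \eqref{eq:cost}, the upload is $(1+1/j)D^*\le(1+\varepsilon)D^*$, the download is $D^*$, and the buffer is at most $2D^*\E\sigma/(jK)$. The Appendix shows that
\begin{equation}\label{eq:arc}
\E\sigma\le j+c_jK(r+1)^{-1-1/j}
\end{equation}
for a constant $c_j$. This proves the upper bound of Theorem~\ref{th:stair}. The case $j=1$ proves that of Theorem~\ref{th:robust}.

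\section{Converse}\label{sec:conv}

Consider a sequence of schemes achieving $(L,D,B)$. We may give each node all IVs of its stored files. Set $v_{k,n}=0$ whenever node $k$ stores $w_n$, and let the other IVs be independent and uniform.

Let $n_T$ be the fraction of files stored exactly at $T\subseteq[K]$. Define $v_{S,k}$ as before, now for every $S\subseteq[K]$ and $k\in S$. Put $\bv_S=(v_{S,k})_{k\in S}$, and $\bv_\Phi=(\bv_S)_{S\in\Phi}$ for a family $\Phi$. Node $k$ knows and wants, respectively,
\[
C_k=(v_{S,l}:k,l\in S,\ l\ne k),\qquad W_k=(v_{S,k}:k\in S).
\]

Divide all entropies by $NKV$. The number of variables $v_{S,k},X_k,Y_k,M_k$ depends only on $K$, so along a subsequence all their joint entropies and all $n_T$ converge. From now on $H$, $I$ and $n_T$ denote these limits. They obey the Shannon inequalities and the independence and functional relations of the model. Moreover,
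\[
H(v_{S,k})=\frac{n_{S\sm k}}K,\quad\sum_T|T|n_T\le r,\quad\sum_kH(X_k)\le L,\quad H(Y)\le D,\quad H(M_t)\le B.
\]

For $A\subseteq[K]$, let
\[
Z_A=(\bv_S:S\not\subseteq A),\qquad d(A)=\frac1K\sum_{T\subseteq A}n_T .
\]
If $k\notin A$, then $Z_A$ determines $C_k$ and hence $X_k$. If $k\in A$, then $Z_{A\sm k}$ is equivalent to $(Z_A,C_k,W_k)$, and $H(W_k|Z_A,C_k)=d(A\sm k)$. Since $(Y,C_k)$ determines $W_k$, every collection $F$ of signals that determines $Y$ satisfies
\begin{equation}\label{eq:step}
H(F|Z_A)-H(F|Z_{A\sm k})=I(F;C_k|Z_A)+d(A\sm k),\qquad k\in A.
\end{equation}

We also use the Margulis--Russo formula \cite{Russo}. Let $A$ contain each element of a finite set independently with probability $p$, and let $\bar f(p)=\E f(A)$ for a set function $f$. Then
\begin{equation}\label{eq:russo}
p\,\bar f'(p)=\E\sum_{k\in A}\big(f(A)-f(A\sm k)\big).
\end{equation}

\subsection{The Structure of an Optimal Downlink}

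The next lemma says that an optimal downlink reveals as much about any set of packets as one XOR per group would, even if the code is nonlinear.

\begin{lemma}\label{lem:rigid}
Suppose $D=D^*$. Then $n_T=1/\binom Kr$ for $|T|=r$, and $n_T=0$ otherwise. Furthermore, every collection $G$ of packets of groups satisfies
\begin{equation}\label{eq:rigid}
I(Y;G)=\delta\cdot\big|\{S\in\Omega:G\text{ contains all $r+1$ packets of }S\}\big|.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We start with the averaging over orders used in coded caching \cite{WTP,YMA}. Remove the nodes in a uniformly random order and add up \eqref{eq:step} with $F=Y$. A node $k\notin T$ precedes all of $T$ with probability $1/(|T|+1)$. Dropping the mutual information terms gives
\[
D^*\ge H(Y)\ge\sum_Tn_T\frac{K-|T|}{K(|T|+1)}\ge D^*,
\]
where the last step holds because $(K-x)/(x+1)$ is strictly convex and strictly decreasing. Hence $n_T=0$ unless $|T|=r$, and $I(Y;C_k|Z_A)=0$ for all $A$ and all $k\in A$. The variables $\bv_S$ with $S\notin\Omega$ have zero entropy, and we omit them from now on.

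For $k\in S\in\Omega$ we have $H(Y|Z_{S\sm k})=0$, so \eqref{eq:step} gives $H(Y|Z_S)=n_{S\sm k}/K$. Thus $n_T$ does not change when one element of $T$ is exchanged. This proves the first claim, and also that $H(Y|Z_S)=\delta$.

Now $Z_S=\bv_{\Omega\sm\{S\}}$, and $Y$ is a function of $\bv_\Omega$. Therefore
\[
H(\bv_S|Y,Z_S)=(r+1)\delta-\delta=r\delta,\qquad H(\bv_\Omega|Y)=(r+1)\delta Q-D^*=r\delta Q .
\]
Expand $H(\bv_\Omega|Y)$ by the chain rule in any order of the groups. Each of the $Q$ terms is at least $r\delta$, so each equals $r\delta$. Hence $H(\bv_S|Y)=r\delta$, and the $\bv_S$ are independent given $Y$.

Let $\bv_S^{-k}$ be $\bv_S$ without $v_{S,k}$. By this conditional independence, and because $(\bv_S^{-k},Z_S)$ contains $C_k$,
\[
H(v_{S,k}|Y,\bv_S^{-k})=H(v_{S,k}|Y,\bv_S^{-k},Z_S)=0 .
\]
So any $r$ packets of $S$ have entropy $r\delta$ given $Y$, and any $i$ packets of $S$ have entropy $\min\{i,r\}\delta$ given $Y$. Adding over the groups gives \eqref{eq:rigid}.
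\end{IEEEproof}

The collection $C_P$ contains all packets of $S$ only if $|S\cap P|\ge2$. Thus, when $D=D^*$, for all $\Phi\subseteq\Omega$ and $P\subseteq[K]$,
\begin{align}
H(Y|\bv_\Phi)&=\delta(Q-|\Phi|),\label{eq:R1}\\
I(Y;C_P|\bv_\Phi)&=0\quad\text{if $\Phi$ contains every group with }|S\cap P|\ge2.\label{eq:R2}
\end{align}

\subsection{Lower Bound for Theorem~\ref{th:up}}

Assume that $L=L^*$ and that the $n_T$ are those of the standard placement. We prove
\begin{equation}\label{eq:cuts}
D+(m-1)B\ge L^*-\pi_mD^*/r,\qquad m\in[K].
\end{equation}
This is the converse for (b). By Lemma~\ref{lem:rigid}, the case $m=2$ is the converse for (a).

We first examine equality in the induction of \cite{Li2018}. For $|A|=a$,
\begin{equation}\label{eq:tight}
H(X|Z_A)\le\sum_{k\in A}H(X_k|Z_A)\le\sum_{k\in A}I(X;C_k|Z_A).
\end{equation}
Let $e(A)=H(X|Z_A)-\frac{r+1}r\delta\binom a{r+1}$. Summing \eqref{eq:step} over $k\in A$, with $F=X$ and $d(A\sm k)=\delta\binom{a-1}r$, gives
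\[
(a-1)e(A)-\sum_{k\in A}e(A\sm k)=\sum_{k\in A}I(X;C_k|Z_A)-H(X|Z_A)\ge0 .
\]
As $e(A)=0$ for $a\le r$, induction gives $e\ge0$. But $e([K])=H(X)-L^*\le0$. Descending from $[K]$, we obtain $e\equiv0$, so \eqref{eq:tight} is tight for every $A$. Hence the uploads are independent given $Z_A$, and for $k\in A$,
\begin{equation}\label{eq:Xk}
I(X;C_k|Z_A,X_k)=0,\qquad H(X_k|Z_A)=I(X;C_k|Z_A)=\frac\delta r\binom{a-1}r,
\end{equation}
where the last value comes from \eqref{eq:step}.

Take a balanced partition into $m$ blocks. Let $F_i$ consist of the broadcasts during the $i$th block and the buffer state at its end. It is a function of $F_{i-1}$ and the uploads of that block. The collection $F=(F_1,\ldots,F_m)$ satisfies $H(F)\le D+(m-1)B$.

Fix a block $P$, a set $A$, and nodes $k\in A\cap P$ and $l\in A\sm P$. Independence of the uploads and \eqref{eq:Xk} for node $l$ give
\[
I(X_P;X_{[K]\sm P},C_l\,|Z_A)=0 .
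\]
Condition successively on $F_1,F_2,\ldots$ Each is a function of its predecessor and one of the two sides, so the mutual information cannot increase; this is a standard property of interactive communication \cite{AC}. Hence $I(X_k;C_l|F,Z_A)=0$. As $(F,C_l)$ determines $W_l$, we get $H(X_k|F,Z_A)=H(X_k|F,Z_{A\sm l})$.

Removing all nodes of $A\sm P$ in this way gives $H(X_k|F,Z_A)\le H(X_k|Z_{A\cap P})$. By \eqref{eq:Xk},
\[
I(F;C_k|Z_A)\ge I(F;X_k|Z_A)\ge\frac\delta r\left[\binom{|A|-1}r-\binom{|A\cap P|-1}r\right].
\]
For $A=[k:K]$, the bracket counts the groups with smallest member $k$ that do not lie inside a block. Summing \eqref{eq:step} along these sets gives $H(F)\ge D^*+(1-\pi_m)D^*/r$, which proves \eqref{eq:cuts}.

\subsection{Lower Bound for Theorem~\ref{th:down}}

Assume $D=D^*$, with any upload. For $0\le t<k\le K$, put
\[
a_{t,k}=H(Y_k|Y_{[k-1]},C_{[t+1:k]}).
\]
The signal $Y_k$ is a function of $(M_t,C_{[t+1:k]})$. Hence $a_{0,k}=0$, and for $t\ge1$ the chain rule gives
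\begin{equation}\label{eq:horizon}
B\ge I(M_t;C_{t+1},Y_{t+1},\ldots,C_K,Y_K\,|\,Y_{[t]})\ge\sum_{k>t}a_{t,k}.
\end{equation}

Fix $0\le x_1\le\cdots\le x_K\le1$, and let $g(S)$ be the minimum in \eqref{eq:pair}. For $\rho\ge0$, let $\Phi_\rho=\{S\in\Omega:g(S)\le\rho\}$, and let $t(k,\rho)$ be the least $t\ge0$ with $x_k-x_{t+1}\le\rho$. With $t=t(k,\rho)$, every group having two members in $[t+1:k]$ belongs to $\Phi_\rho$. So by \eqref{eq:R2},
\[
a_{t,k}\ge H(Y_k|Y_{[k-1]},C_{[t+1:k]},\bv_{\Phi_\rho})=H(Y_k|Y_{[k-1]},\bv_{\Phi_\rho}).
\]
For $1\le t<k$, the set of $\rho$ with $t(k,\rho)=t$ is an interval of length $x_{t+1}-x_t$. Using \eqref{eq:horizon} and then \eqref{eq:R1},
\begin{align*}
B&\ge\sum_{t=1}^{K-1}(x_{t+1}-x_t)\sum_{k>t}a_{t,k}=\int_0^\infty\sum_{k=1}^Ka_{t(k,\rho),k}\,d\rho\\
&\ge\int_0^\infty H(Y|\bv_{\Phi_\rho})\,d\rho=\delta\int_0^\infty(Q-|\Phi_\rho|)\,d\rho=\delta\sum_{S\in\Omega}g(S).
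\end{align*}
Maximizing over the $x_k$ gives $B\ge D^*b_{K,r}$.

\subsection{Lower Bound for Theorem~\ref{th:stair}}

A group with at most $j$ members in each block cannot form a chain of $j+1$ nodes without crossing a block boundary. The next lemma gives a corresponding bound for arbitrary codes.

\begin{lemma}\label{lem:block}
Suppose $D=D^*$. Partition $[K]$ into $m$ blocks, and let $\beta$ be the fraction of groups with more than $j$ members in some block. For every $p_0\in(0,1]$,
\[
L+\frac{(m-1)B}{p_0}\ge D^*+(1-\beta)D^*\int_{p_0}^1p^{j-2}\,dp .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Phi$ be the family of groups counted by $\beta$. Fix a block $P$, and let $M$ be the buffer state just before it. Put $b=H(M)$ and $R=(X_P,M)$, so that $R$ determines $Y_P$. For $A\subseteq P$, define
\[
\widetilde Z_A=(\bv_S:S\in\Phi\text{ or }S\cap P\not\subseteq A),\qquad
y(A)=H(Y_P|\widetilde Z_A),\qquad\gamma(A)=H(R|Y_P,\widetilde Z_A).
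\]
For $k\in A$, the collection $\widetilde Z_{A\sm k}$ contains $(\widetilde Z_A,C_k)$. Also $I(Y_P;C_k|\widetilde Z_A)=0$, by \eqref{eq:R2} for a single node. Therefore
\[
\gamma(A)-\gamma(A\sm k)\ge I(R;C_k|Y_P,\widetilde Z_A)=I(R;C_k|\widetilde Z_A)\ge H(X_k|\widetilde Z_A).
\]
Since $\widetilde Z_A$ determines $X_{P\sm A}$, summing over $k\in A$ gives
\begin{equation}\label{eq:gam}
\sum_{k\in A}\big(\gamma(A)-\gamma(A\sm k)\big)\ge H(X_P|\widetilde Z_A)\ge H(R|\widetilde Z_A)-b=\gamma(A)+y(A)-b .
\end{equation}

Let $A$ contain each node of $P$ independently with probability $p$. We bound $\bar y(p)$ by Shearer's argument \cite{Shearer}. Order the groups outside $\Phi$, and put $\iota_S=I(Y_P;\bv_S|\bv_\Phi,(\bv_{S'})_{S'<S})$. These numbers sum to $y(P)$. Conditioning on further groups can only increase such a term, because the groups are independent. The chain rule therefore gives
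\[
y(A)\ge\sum_{S\notin\Phi:\ S\cap P\subseteq A}\iota_S .
\]
Each $S\notin\Phi$ occurs in this sum with probability at least $p^j$, so $\bar y(p)\ge p^jy(P)$.

By \eqref{eq:russo} and \eqref{eq:gam}, we have $p\bar\gamma'\ge\bar\gamma+p^jy(P)-b$, that is,
\[
(\bar\gamma/p)'\ge p^{j-2}y(P)-b/p^2 .
\]
Integrate over $[p_0,1]$, using $\bar\gamma(p_0)\ge0$ and $\bar\gamma(1)\le H(R|Y_P)\le H(X_P)+b-H(Y_P)$. This yields
\[
H(X_P)+\frac b{p_0}\ge H(Y_P)+H(Y_P|\bv_\Phi)\int_{p_0}^1p^{j-2}\,dp .
\]
Now sum over the blocks. The first has $b=0$ and the others have $b\le B$. By subadditivity and \eqref{eq:R1}, we have $\sum_PH(Y_P)\ge D^*$ and $\sum_PH(Y_P|\bv_\Phi)\ge(1-\beta)D^*$.
\end{IEEEproof}

Let $L=(1+\varepsilon)D^*$ and $j=\lceil1/\varepsilon\rceil$. The integral $\int_0^1p^{j-2}dp$ is infinite if $j=1$, and equals $1/(j-1)>\varepsilon$ otherwise. So there are $p_0,\beta_0\in(0,1)$, depending only on $\varepsilon$, such that
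\[
\kappa\triangleq(1-\beta_0)\int_{p_0}^1p^{j-2}\,dp-\varepsilon>0 .
\]
In a balanced partition, $|P|-1\le K/m$, and a union bound gives
\[
\beta\le\sum_P\binom{|P|}{j+1}\Big(\frac{r+1}K\Big)^{j+1}\le\frac{(r+1)^{j+1}}{m^j}.
\]
Also $\beta=0$ if $m=K$. Hence $\beta\le\beta_0$ for $m=\min\{K,\lceil\beta_0^{-1/j}(r+1)^{1+1/j}\rceil\}$. Lemma~\ref{lem:block} gives $B\ge\kappa p_0D^*/m$, which has the required order.

\subsection{Lower Bound for Theorem~\ref{th:robust}}

Here Lemma~\ref{lem:rigid} does not apply, and the placement is arbitrary.

\begin{lemma}\label{lem:robust}
For every achievable triple, every $s\in[K]$ and every $u\in(0,1]$,
\[
rD+\Big\lceil\frac Ks\Big\rceil B\ln\frac1u\ge\Big(1-\frac{sr}K\Big)^+\Big(1-\frac u{r+1}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Partition $[K]$ into $m=\lceil K/s\rceil$ blocks of size at most $s$. For a union $A$ of blocks, let $h(A)=H(Y|Z_A)$. As in \eqref{eq:step}, each block $P\subseteq A$ satisfies
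\[
h(A)-h(A\sm P)=I(Y;C_P|Z_A)+|P|\,d(A\sm P).
\]
Split $Y$ into segments, starting a new one at the first turn of each block of $A$. The part before the first such block is a function of $Z_A$. The segment starting at $P$ is a function of $C_P$, $Z_A$ and one buffer state. Its entropy given $Z_A$ is therefore at most $I(Y;C_P|Z_A)+B$, and
\[
h(A)\le\sum_{P\subseteq A}\big(I(Y;C_P|Z_A)+B\big).
\]

Include each block in $A$ independently with probability $p$, and let $\alpha=(1-sr/K)^+$. A set $T$ meets at most $|T|$ blocks, so
\[
\E\sum_{P\subseteq A}|P|\,d(A\sm P)\ge\sum_Tn_T\Big(1-\frac{s|T|}K\Big)^+p^{|T|+1}\ge\alpha p^{r+1}.
\]
The last step is Jensen's inequality: a product of nonnegative, nonincreasing convex functions is nonincreasing and convex. Applying \eqref{eq:russo} to the blocks gives
\[
p\bar h'(p)\ge\alpha p^{r+1}+\big(\bar h(p)-pmB\big)^+ .
\]
It follows that $\bar h(p)\ge\alpha p^{r+1}/(r+1)$ and $(\bar h/p)'\ge\alpha p^{r-1}-mB/p$. Integrate the second inequality from $u^{1/r}$ to $1$, and use the first at the lower limit:
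\[
D\ge\bar h(1)\ge\frac{\alpha u}{r+1}+\frac{\alpha(1-u)}r-\frac{mB}r\ln\frac1u .
\]
Multiplying by $r$ proves the lemma.
\end{IEEEproof}

For $D=L^*-\theta(L^*-D^*)$ we have $rD=1-r/K-\theta D^*$. Lemma~\ref{lem:robust} then gives
\[
\Big\lceil\frac Ks\Big\rceil B\ln\frac1u\ge(\theta-u)D^*-\frac{(s-1)r}K .
\]
Take $u=\theta/3$ and $s=1+\lfloor\theta KD^*/(3r)\rfloor\le K$. Since $\lceil K/s\rceil\le2K/s$,
\[
B\ge\frac{\theta D^*}{6\ln(3/\theta)}\max\Big\{\frac1K,\frac{\theta D^*}{3r}\Big\}.
\]
Finally, $D^*/r+1/K\ge1/(r(r+1))$ by \eqref{eq:opt}, so this bound has the required order.

\section{Conclusion}\label{sec:concl}

For integer storage loads and one upload turn per node, the optimal upload and download of a star network are compatible exactly when the AP has at least the buffer used by chain coding. Shorter chains trade upload for buffer. At the optimal download, we determined both ends of this tradeoff exactly, and its order for every fixed ratio $L/D^*\in(1,2]$. The exact curve between the two ends remains open, as do non-integer storage loads and schedules with several turns per node.

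\appendices
\section{Spacings in a Random Group}

\emph{Proof of \eqref{eq:arc}:} Let $n=r+1$. Drop $K$ independent uniform points on a circle of unit length, and mark the first $n$ dropped. Label all points in cyclic order from a fixed origin. The marked labels form a uniform group. Let $\tau$ be the smallest total length of $j$ consecutive gaps between marked points. Given the marked points, an arc attaining $\tau$ contains $(K-n)\tau$ unmarked points on average. Hence $\E\sigma\le j+K\E\tau$.

The gaps have the law of $(e_i/\sum_le_l)_{i\in[n]}$, where the $e_i$ are independent unit exponentials, and this vector is independent of $\sum_le_l$. So $n\E\tau$ is the expected smallest sum of $j$ cyclically consecutive $e_i$. This is at most the expected minimum of $q=\lfloor n/j\rfloor$ independent copies of $\Gamma=e_1+\cdots+e_j$. For $0\le x\le1$ we have $\Pr(\Gamma\le x)\ge x^j/(\mathrm e\,j!)$. Thus
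\[
n\E\tau\le\int_0^\infty\Pr(\Gamma>x)^q\,dx\le\int_0^\infty\exp\Big(-\frac{qx^j}{\mathrm e\,j!}\Big)dx+j\Pr(\Gamma>1)^{q-1}.
\]
The right side is $O(q^{-1/j})$, with a constant depending only on $j$. Since $q\ge n/(2j)$, \eqref{eq:arc} follows.

\emph{Proof of \eqref{eq:lim}:} For the lower bound, take $x_k=k/K$. As $K\to\infty$, the positions of a uniform group converge in law to $r+1$ independent uniform points of $[0,1]$. Their smallest gap exceeds $x\in[0,1/r]$ with probability $(1-rx)^{r+1}$, so its mean is $1/(r(r+2))$.

The upper bound is trivial for $r=1$, so let $r\ge2$. Let every group use a pair $J=\{a,a+g\}$ with $g$ as small as possible. The other members then lie in $[a-g]\cup[a+2g:K]$. Subtracting $2g$ from those on the right gives an $(r-1)$-subset of $[K-2g]$ with all gaps at least $g$. For fixed $a$ and $g$ this map is injective, so at most $\binom{K-2-r(g-1)}{r-1}$ groups use the pair. At most $g$ pairs of difference $g$ cross a given cut. By \eqref{eq:cost} and \eqref{eq:pair},
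\[
b_{K,r}\le\frac1Q\sum_{g\ge1}g\binom{K-2-r(g-1)}{r-1}\ \xrightarrow[K\to\infty]{}\ r(r+1)\int_0^{1/r}x(1-rx)^{r-1}\,dx=\frac1{r^2}.
\]

\end{document}
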